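# Rounds versus Public Bits in Private Randomness Agreement without an Honest Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much public communication private randomness agreement (PRA) requires over a fixed number of channels. Suppose that a rushing, computationally unbounded adversary controls $t$ of $n$ main channels, where $n/2\le t<n$, and that traffic on these channels is unrestricted. For an $\ell$-bit key with leakage $0\le\varepsilon\le1/4$ and failure probability $0<\delta\le1/4$, the least number of public bits in $r\ge3$ alternating rounds is
$$\log^{(r-1)}\frac{1}{\delta(\varepsilon+2^{-\ell})}$$
plus a term between $-7$ and $O(n^2\log n)$. Here $\log^{(k)}$ is the $k$-fold logarithm. The lower bound holds for arbitrary protocols in this model, and the matching protocols run in polynomial time. We also show that, for $t=n-1$, perfect privacy and fixed $\ell$ and $\delta$, three rounds require $\Theta(n\log n)$ public bits, whereas $O(\log n)$ suffice in five.

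## I. Introduction

Two distant users of a quantum key distribution (QKD) network can guard against dishonest relays by spreading their key material over $n$ disjoint paths. Christensen and Popovski [1] formalised this task as *private randomness agreement* (PRA). They showed that one honest path is enough if the users also have a public, authenticated channel, and they gave a three-round protocol of exponential cost and a four-round protocol of polynomial cost. Among their open questions is whether a small leakage changes the number of rounds required.

Without an honest majority, the public channel is the one resource that the paths cannot supply. We therefore ask how many bits it must carry, and how this depends on the number of rounds.

The closest earlier work concerns secure message transmission with public discussion [2]–[6]. Franklin and Wright [2] showed that perfect reliability is impossible without an honest majority. Shi, Jiang, Safavi-Naini and Tuhin [4] showed that three rounds, two of which use the public channel, are necessary and sufficient. This already excludes two-round PRA with small error, because the last speaker could append an encrypted message. Garay, Givens and Ostrovsky [5] gave a three-round protocol whose public communication is logarithmic in the message length. The lower bounds in these works concern rounds, uses of the public channel, or traffic on the main channels. We know of no earlier lower bound on the number of public *bits* that grows with the key length or the security level.

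We determine this number for every $r\ge3$, up to an additive term depending only on $n$. With $n$ fixed, no honest majority and perfect privacy, the optimum is $\log(\ell+\log(1/\delta))\pm O(1)$ in three rounds, and each further round applies exactly one more logarithm. Thus the public channel exhibits an exponential gap between three and four rounds, and another at every later round. Leakage matters as well. For fixed $n$ and $\delta$ and a large enough constant budget of public bits, three rounds give keys of any length with a fixed leakage $\varepsilon>0$, while perfect privacy needs $\log^*\ell\pm O(1)$ rounds.

Several ideas come from elsewhere. Wiring together copies of the participants is the method of Fischer, Lynch and Merritt [7]. Iterated sets of likely values appear in the lower bounds for colouring a ring [8], [9]; see in particular [10, Prop. 5]. Those arguments show that a collision has some tiny probability. This cannot give the dependence on $\ell$, since a protocol is allowed to fail on such an event, so we construct an adversary that forces the collision with probability $7/8$. Our protocols use information checking in the style of Rabin and Ben-Or [11]. They shorten messages as in the colour reduction of Cole and Vishkin [12], and related recursions occur in authentication [13], [14] and broadcast amplification [15].

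## II. Problem definition

Alice and Bob have independent private coins. They are joined by $n\ge2$ main channels and a public channel, and they speak alternately for $r$ rounds, starting with Alice. In each round the speaker sends one message on each main channel and one public string, whose length is fixed by the protocol and may be zero. The sum of these lengths is the *public cost*. Coins and messages range over finite sets of arbitrary size, and blocking counts as a special message. At the end, Alice and Bob output $K_A,K_B\in\mathbb F_2^\ell$.

The adversary is computationally unbounded and selects at most $t$ main channels in advance. It reads and may replace everything on those channels. It reads the public channel but cannot alter it. It is *rushing*, meaning that it sees the public message of a round before choosing what to deliver in that round. This is implicit in [1], where the hash functions are withheld until the shares have arrived.

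**Definition 1.** Let $V$ be the adversary's view, including its coins, and let $E=K_B-K_A$. A protocol is *$(\varepsilon,\delta)$-secure* if, for every adversary,

- $(K_A,E,V)$ is within statistical distance $\varepsilon$ of $(U,E,V)$, where $U$ is uniform and independent of $(E,V)$;
- $\Pr[K_A\ne K_B]\le\delta$.

It is *weakly $(\gamma,\delta)$-secure* if the second condition holds and no adversary guesses the last speaker's key with probability greater than $\gamma$.

The case $\varepsilon=0$ is the notion of [1] with a uniform key. An $(\varepsilon,\delta)$-secure protocol is weakly $(\varepsilon+2^{-\ell},\delta)$-secure, and our lower bounds assume only weak security.

Logarithms are binary. We write $\log^{(k)}$ for the $k$-th iterate of $x\mapsto\log\max(x,1)$ and $\exp^{(k)}$ for that of $x\mapsto2^x$. Let $b_r$ be the least public cost of an $(\varepsilon,\delta)$-secure $r$-round protocol, and put
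$$\Lambda=\frac1{\delta(\varepsilon+2^{-\ell})}.$$
Our main result, proved in Sections III and IV, is the following.

**Proposition 1.** *Let $n/2\le t<n$, $r\ge3$, $\ell\ge1$, $0\le\varepsilon\le1/4$ and $0<\delta\le1/4$. Then*
$$\log^{(r-1)}\Lambda-7\;\le\; b_r\;\le\;\log^{(r-1)}\Lambda+O(n^2\log n),$$
*where the implied constant is absolute. The upper bound is attained in time polynomial in $n$, $r$, $\ell$ and $\log(1/\delta)$.*

A small example shows where the logarithms come from.

**Example 1.** Let $n=2$ and $t=1$. Instead of publishing a $\lambda$-bit string, Bob sends it on both main channels. If Alice receives equal copies, they are genuine. Otherwise she publishes a position where they differ and the bit that the first copy has there. Bob then knows with certainty which channel is corrupted, at a cost of about $\log\lambda$ public bits.

## III. Bounding the number of public bits

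**Proposition 2.** *Let $n/2\le t<n$, $r\ge3$ and $0<\gamma,\delta\le3/4$. A weakly $(\gamma,\delta)$-secure $r$-round protocol has public cost*
$$b\ge\log^{(r-1)}\frac1{\gamma\delta}-7.$$

*Proof.* Split the main channels into two groups of size at most $t$, and call the groups channel 1 and channel 2. Let $Z$ be the participant who speaks in round $r$, and let $Y$ be the other. We may assume that their behaviour is defined on all incoming messages. Put $M=2^b$.

*Step 1: A path of copies.* Place a copy of $Z$ at every even integer and a copy of $Y$ at every odd integer, all with independent coins. The edge $\{2v-1,2v\}$ serves as channel 1 for its endpoints, and $\{2v,2v+1\}$ as channel 2. Only finitely many copies affect the events below.

For each of the $M$ public transcripts $\tau=(\tau_1,\dots,\tau_r)$, let $P_\tau$ be the experiment in which all edges deliver faithfully and every listener in round $k$ is given the public message $\tau_k$. Let $K_v$ be the output of copy $v$. Let $C_v$ be the event that the public messages produced by copy $v$ agree with $\tau$.

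Suppose that copies $v$ and $v+1$ are the real participants and that the edge between them is the honest channel. Using the other channel, the adversary can attach simulated copies on both sides and feed them the actual public messages. For fixed coins, induction over the rounds shows that the resulting public transcript is the unique $\tau$ for which $C_v\cap C_{v+1}$ holds. Hence this execution, viewed as a pair $(\tau,\text{coins})$, has law
$$\sum_\tau P_\tau(\,\cdot\,\cap C_v\cap C_{v+1}).\tag{1}$$

Define the measure $\nu=\sum_\tau P_\tau(\,\cdot\,\cap C_{-1}\cap C_0\cap C_1)$. For $v=-1$, the law (1) dominates $\nu$, and the adversary knows $K_1$. Weak security therefore gives
$$\nu[K_{-1}\ne K_0]\le\delta,\qquad\nu[K_1=K_0]\le\gamma.\tag{2}$$

*Step 2: The plain attack.* From now on, copies 0 and 1 are real and channel 1 is corrupted. Let $\alpha=(\alpha_1,\dots,\alpha_r)$ be the messages on the edge $\{-1,0\}$, and let $\beta$ be those on $\{1,2\}$. In round $k$, the real speaker sends one of $\alpha_k,\beta_k$, and the adversary supplies the other to the real listener.

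Shifting the path by two shows that $\alpha$ and $\beta$ have the same law under $P_\tau$. Let $\rho_k(\cdot\mid\tau_{<k},w)$ be the conditional law of the $k$-th message given that the earlier ones are $w$. The same shift lets us define
$$\varphi(\tau_{<r},w)=P_\tau[C_{-1}\mid\alpha_{<r}=w]=P_\tau[C_1\mid\beta_{<r}=w].$$
This does not depend on $\tau_r$, because $Y$ is silent in round $r$. Conditional laws given null events are chosen arbitrarily.

Under $P_\tau$, the event that an edge carries a given prefix is the intersection of an event about the coins to its left and an event about the coins to its right. The two sides are thus independent given the prefix. Writing $\omega$ for the coins of copies 0 and 1, we obtain two facts.

- The marginal law of $(\tau,\omega,\alpha,\beta)$ in (1) with $v=0$ is produced by the *plain attack*, which draws each supplied message from $\rho_k$ given the prefix on the listener's edge.
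- Under $P_\tau$, the coins $\xi$ of the copies $v\le-1$ have the same law given $(\omega,\alpha,\beta)$ as given $\alpha_{<r}$.

*Step 3: Types.* Put $N_{r-1}=2$ and $N_{k-1}=2^{MN_k}$ for $2\le k\le r-1$. Let
$$A=8rMN_1,\qquad\theta_k=A^{-2^{k-1}},\qquad\Delta_k=\prod_{j=1}^k\theta_j^{-1}=A^{2^k-1},$$
so that $\Delta_{k-1}\theta_k=1/A$.

We assign a *type* $\mathrm{tp}_k(\tau_{\le k},w)$ to each sequence $w$ of $k$ messages, working backwards. Let $\mathrm{tp}_{r-1}(\tau_{<r},w)$ be 1 if $\varphi(\tau_{<r},w)\ge\theta_r$, and 0 otherwise. For $k=r-1,\dots,1$, let $\mathrm{tp}_{k-1}(\tau_{<k},w)$ be the set of pairs $(\tau_k,c)$ such that
$$\Pr_{W\sim\rho_k(\cdot\mid\tau_{<k},w)}\big[\mathrm{tp}_k(\tau_{\le k},wW)=c\big]\ge\theta_k.$$
For $k\ge1$, the function $\mathrm{tp}_k$ takes at most $N_k\le N_1$ values.

*Step 4: The steered attack.* This adversary keeps the types of $\alpha$ and $\beta$ equal, as they are before round 1. In round $k<r$, it sees $\tau_k$ and the speaker's message, and computes the new type $c$ of the speaker's edge. If $(\tau_k,c)$ is not in the previous common type, it gives up. Otherwise it draws the supplied message from $\rho_k$, conditioned on the listener's edge also acquiring type $c$. The conditioning event has probability at least $\theta_k$.

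After round $r-1$, it gives up if the common type is 0. Otherwise it plays round $r$ as in the plain attack. It then samples $\xi$ under $P_\tau$ given $\alpha_{<r}$ and $C_{-1}$, computes $K_{-1}$ from $(\xi,\alpha,\tau)$, and uses this as its guess for $K_0$. After giving up, it behaves arbitrarily.

Consider a history ending with the speaker's message in round $k$, in which the adversary has not yet given up. Its probability is at most $\Delta_{k-1}$ times its probability under the plain attack. Under each $P_\tau$, the speaker's edge satisfies $(\tau_k,c)\notin\mathrm{tp}_{k-1}$ with probability at most $N_k\theta_k$. By (1), the adversary therefore gives up in round $k$ with probability at most
$$\Delta_{k-1}MN_k\theta_k\le\frac1{8r}.$$
Similarly, $P_\tau[C_1\text{ and }\varphi(\tau_{<r},\beta_{<r})<\theta_r]\le\theta_r$. So the adversary gives up at the last test with probability at most $\Delta_{r-1}M\theta_r\le1/(8r)$. In total, it gives up with probability at most $1/8$.

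If it does not give up, then $C_{-1}\cap C_0\cap C_1$ holds, and the final conditioning has multiplied probabilities by at most $1/\theta_r$. On this event, the law of $(\tau,\omega,\alpha,\beta,\xi)$ is thus at most $\Delta_r\nu$.

Weak security also applies to the steered attack. Each of the events $K_1=K_0$ and "the guess is wrong" has probability at least $1/4$, so each has probability at least $1/8$ jointly with not giving up. By (2),
$$\tfrac18\le\Delta_r\gamma,\qquad\tfrac18\le\Delta_r\delta.$$
Since $A\ge8$, it follows that $\log(1/(\gamma\delta))\le2^{r+1}\log A$.

*Step 5: Counting.* We have $4MN_{r-1}=2^{b+3}$ and $4MN_{k-1}=2^{MN_k+b+2}\le2^{4MN_k}$. Hence $4MN_2\le X$, where $X=\exp^{(r-2)}(b+3)\ge2^{b+r}$. This gives
$$\log A=3+\log r+b+MN_2\le\tfrac34\,2^{b+r}+\tfrac14X\le X.$$
For $r=3$ we obtain $\log(1/(\gamma\delta))\le16X=2^{b+7}$. For $r\ge4$ we use $2^{r+1}X\le X^3$ to obtain
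$$\log^{(2)}\frac1{\gamma\delta}\le3\exp^{(r-3)}(b+3)\le\exp^{(r-3)}(b+5).$$
The claim follows in both cases. ∎

Taking $\gamma=\varepsilon+2^{-\ell}$ proves the lower bound in Proposition 1. The bound also applies to message transmission in which the sender speaks last, since a uniform message can serve as the key. In particular, the logarithmic dependence on the message length achieved in [5] cannot be improved by a perfectly private three-round protocol when $t\ge n/2$.

## IV. A matching polynomial time protocol

It suffices to treat $t=n-1$. Throughout this section, $i$ denotes an honest channel. Blocked or malformed messages are replaced by a fixed well-formed message. We use two standard tools.

**Hashing.** For $m\ge1$ and $0<\theta\le1/2$, there is an efficiently constructible family $f_1,\dots,f_L\colon\mathbb F_2^m\to\mathbb F_2^w$ with $w=\lceil\log(2/\theta)\rceil$ and $L\le m\theta^{-O(1)}$ such that
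$$\Pr_p[f_p(x)-f_p(x')=y]\le\theta\quad\text{for all }x\ne x'\text{ and all }y.\tag{3}$$
Indeed, $\mathbb F_2^N$ has explicit multisets of size $N\theta^{-O(1)}$ on which every nontrivial character has mean at most $\theta/2$ in absolute value [16], [17]. Take $N=wm$ and read the elements as matrices. Fourier inversion bounds the probability in (3) by $2^{-w}+\theta/2$. When $\theta=1/(2n^2)$, a union bound shows that any set of at most $n$ strings has a *separating index* $p$, for which $f_p$ is injective on the set.

**Masking.** Suppose that the $u$ lowest coefficients of a polynomial are uniform and independent of the others. By interpolation, its values at up to $u$ distinct points are uniform and independent of the other coefficients. This remains true for adaptively chosen points and for several independently masked polynomials, because each new value is uniform given the earlier ones.

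Let $\mathbb F$ be a field of characteristic two with $17n^3\le|\mathbb F|<34n^3$. Take the family (3) with $m=\ell$ and $\theta=1/(2n^2)$, and embed its range in $\mathbb F$. Repeating the family if necessary, we may assume
$$2n^2\log(n/\delta)\le L\le n^{O(1)}(\ell+\log(1/\delta)).$$

The protocol produces reports $m_2,\dots,m_{r-1}$. With each report comes a rule $D_k$, by which the listener of round $k$ turns any purported $m_k$ into a set of channels.

---

**Protocol 1.** The report $m_{r-1}$ is sent on the public channel. Each earlier report is sent on all main channels.

1. **Round 1.** Alice samples uniform shares $s_1,\dots,s_n\in\mathbb F_2^\ell$. For all channels $j\ne c$ and all $p\le L$, she samples a uniform $a_{jcp}\in\mathbb F$ and a uniform polynomial $R_{jcp}$ of degree at most $n$, and sets
$$G_{jcp}(z)=f_p(s_j)z^{n+1}+R_{jcp}(z).$$
She sends $s_j$ and $R_{jcp}$ on channel $j$, and the point $(a_{jcp},G_{jcp}(a_{jcp}))$ on channel $c$.

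2. **Round 2.** From channel $j$, Bob obtains $\tilde s_j$ and builds $\tilde G_{jcp}$ by the same formula. The test $(j,c,p)$ passes if the point received on channel $c$ lies on $\tilde G_{jcp}$. The pair $(j,c)$ is *in conflict* if fewer than $L/n^2$ of its tests pass. Bob takes the least $p$ at which every pair in conflict fails. The report $m_2$ consists of $p$ and, for each pair, a conflict flag and the point received for that $p$.

   *Rule $D_2$.* For each flagged pair $(j,c)$ with point $(a,y)$, Alice discards $j$ if $G_{jcp}(a)=y$, and discards $c$ otherwise. The result is the set of remaining channels.

3. **Round $k$, for $3\le k\le r-1$.** The speaker has received versions $m^{(1)},\dots,m^{(n)}$ of $m_{k-1}$. Let $(g_p)$ be the family (3) for strings of this length with $\theta=1/(2n^2)$, and let $p$ be the least separating index. The report $m_k$ consists of $p$ and the $n$ entries $\big(g_p(m^{(j)}),D_{k-1}(m^{(j)})\big)$.

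   *Rule $D_k$.* The listener, who wrote $m_{k-1}$, returns the set in the first entry labelled $g_p(m_{k-1})$, or $\emptyset$ if there is none.

4. **Round $r$.** The speaker publishes $\mathcal T=D_{r-1}(m_{r-1})$. The outputs are $K_A=\sum_{j\in\mathcal T}s_j$ and $K_B=\sum_{j\in\mathcal T}\tilde s_j$.

---

The index in round 2 exists because there are fewer than $n^2$ pairs, and each pair in conflict excludes fewer than $L/n^2$ indices.

**Proposition 3.** *For $r\ge3$ and $0<\delta\le1/4$, Protocol 1 is $(0,\delta)$-secure and has public cost at most $\log^{(r-1)}(2^\ell/\delta)+O(n^2\log n)$.*

*Proof.* The honest channel delivers the genuine $m_{k-1}$, and $g_p$ separates the versions. Hence $D_k(m_k)=D_{k-1}(m_{k-1})$, and so $\mathcal T=D_2(m_2)$ in every execution.

A flagged point in $m_2$ does not lie on $\tilde G_{jcp}$. If it lies on $G_{jcp}$, then channel $j$ was altered. If it does not, then channel $c$ was altered. Only corrupted channels are discarded, so $i\in\mathcal T$ always.

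For reliability, suppose that $\tilde s_j\ne s_j$. By (3), $\tilde G_{jip}\ne G_{jip}$ for all but at most $L/(2n^2)$ indices $p$. The elements $a_{jip}$ are independent, uniform, and hidden from the adversary in round 1. The tests at indices where the polynomials differ therefore pass independently, each with probability at most
$$q=\frac{n+1}{|\mathbb F|}\le\frac1{4en^2}.$$
Unless $(j,i)$ is in conflict, at least $u=\lceil L/(2n^2)\rceil$ of these tests pass. This has probability at most
$$\binom Lu q^u\le(eLq/u)^u\le2^{-u}\le\delta/n.$$
If $(j,i)$ is in conflict, its reported point is genuine and $j$ is discarded. A union bound over $j$ gives $\Pr[K_A\ne K_B]\le\delta$.

For privacy, consider
$$W=\big(V,\mathcal T,(s_j,\tilde s_j)_{j\ne i}\big).\tag{4}$$
It depends on $s_i$ and the masks $R_{icp}$ only through evaluations of the polynomials $G_{icp}$. Each of these is evaluated once by Alice in round 1 and once by Bob. Applying $D_2$ to the genuine report only repeats Bob's evaluations, and each of the at most $n-1$ false versions adds at most one point per polynomial. There are thus at most $n+1$ distinct points per polynomial. By masking, $W$ is independent of $s_i$. Now $E$ is a function of $W$, and $K_A$ is $s_i$ plus a function of $W$. This proves perfect privacy.

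Finally, let $\lambda_k$ be the length of $m_k$. Then
$$\lambda_2\le\log^{(2)}(2^\ell/\delta)+O(n^2\log n),\qquad\lambda_k\le\log\lambda_{k-1}+O(n^2).$$
Since $\log(x+B)\le\log^{(1)}x+\log(1+B)$ for $x\ge0$, induction gives
$$\lambda_k\le\log^{(k)}(2^\ell/\delta)+B\tag{5}$$
with $B=O(n^2\log n)$ independent of $k$. The public cost is $\lambda_{r-1}+n$. ∎

### A. Allowing a small leakage

To remove the dependence on $\ell$, we apply Protocol 1 to short shares only. These authenticate a check on longer shares, which authenticate a check on still longer ones, and so on. All these checks travel on the main channels in round 2.

Fix $0<\eta\le1/4$. Put $\sigma=\lceil\log(8n^2/\eta)\rceil$ and $d=\lceil\log\ell\rceil+1$, and let $\mathbb K_h$ be the field with $2^{\sigma+h}$ elements. The *tag* of $y=(y_0,\dots,y_n)\in\mathbb K_h^{n+1}$ under the key $(a,a')\in\mathbb K_h^2$ is the usual polynomial authentication code $a'+\sum_{j=0}^ny_ja^{j+1}$.

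---

**Protocol 2.**

1. **Round 1.** For each $j$, Alice samples uniform keys $\kappa_j^h\in\mathbb K_{h+1}^2$ for $0\le h<d$, and a uniform share $\kappa_j^d=s_j\in\mathbb F_2^\ell$. She starts Protocol 1 with shares $\kappa_j^0$ and failure probability $\eta/2$. For $1\le h\le d$, she also sends a polynomial $U_j^h$ over $\mathbb K_h$ on channel $j$. Its $n$ lowest coefficients are uniform. The remaining ones encode $\kappa_j^h$, using three coefficients if $h<d$ and at most $\ell$ if $h=d$.

2. **Round 2.** Bob sends $m_2$ as before. From each received $\tilde U_j^h$ he decodes $\tilde\kappa_j^h$. For each $h$, he samples a uniform $z_h\in\mathbb K_h$ and forms
$$y^h=\big(z_h,\tilde U_1^h(z_h),\dots,\tilde U_n^h(z_h)\big).$$
On every main channel he sends $y^h$ and its $n$ tags under $\tilde\kappa_1^{h-1},\dots,\tilde\kappa_n^{h-1}$.

   *Rule $D_2'$.* Given $m$, Alice sets $\mathcal T_0=D_2(m)$. For $h=1,\dots,d$, she takes the first received version $y$ of $y^h$ whose $j$-th tag is correct under $\kappa_j^{h-1}$ for all $j\in\mathcal T_{h-1}$, and sets $\mathcal T_h=\{j:U_j^h(y_0)=y_j\}$. The result is $\mathcal T_d$, or $\emptyset$ if at some stage no version qualifies.

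3. **Rounds 3 to $r$.** These are as in Protocol 1, with $D_2'$ in place of $D_2$. The outputs are $\sum_{j\in\mathcal T}s_j$ and $\sum_{j\in\mathcal T}\tilde s_j$, where $\tilde s_j=\tilde\kappa_j^d$.

---

**Proposition 4.** *For $r\ge3$ and every $\ell$, Protocol 2 is $(\eta,\eta)$-secure and has public cost at most $\log^{(r-1)}(1/\eta)+O(n^2\log n)$.*

*Proof.* As before, $\mathcal T=D_2'(m_2)$ and $i\in D_2(m_2)$. We bound three bad events.

(a) Some $j\in D_2(m_2)$ has $\tilde\kappa_j^0\ne\kappa_j^0$. By the proof of Proposition 3, this has probability at most $\eta/2$.

(b) Some $\tilde U_j^h\ne U_j^h$ agrees with $U_j^h$ at $z_h$. Since $z_h$ is chosen after round 1, this has probability at most
$$\sum_{h=1}^d n(n+2)2^{-\sigma-h}+n\ell2^{-\sigma-d}\le n(n+3)2^{-\sigma}.$$

(c) Some version $y\ne y^h$ arrives with a correct $i$-th tag. By masking, everything the adversary has seen when it delivers round 2, apart from the $i$-th tags, is independent of $(\kappa_i^0,\dots,\kappa_i^{d-1})$. Each of these keys is used for one tag, so its component $a$ is still uniform. A forgery requires $a$ to be a root of a nonzero polynomial of degree at most $n+1$. Summing over versions and levels gives probability at most $n(n+1)2^{-\sigma}$.

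The total is at most $\eta/2+4n^22^{-\sigma}\le\eta$. Suppose that no bad event occurs. We claim that, in the computation of $D_2'(m_2)$, each $\mathcal T_h$ contains $i$, and $\tilde\kappa_j^h=\kappa_j^h$ for all $j\in\mathcal T_h$.

This holds for $h=0$ by (a). If it holds for $h-1$, then the version from channel $i$ qualifies, and by (c) every qualifying version equals $y^h$. By (b), $\mathcal T_h=\{j:\tilde U_j^h=U_j^h\}$, which proves the claim. Hence $i\in\mathcal T$ and $K_A=K_B$, except with probability at most $\eta$.

In every execution, $U_i^d$ is evaluated at no more than $n$ distinct points, one for each version of $y^d$. The variable $W$ in (4) is therefore independent of $s_i$. It determines $E$, and $K_A$ is uniform given $W$ whenever $i\in\mathcal T$. The leakage is thus at most $\Pr[i\notin\mathcal T]\le\eta$.

The shares $\kappa_j^0$ have $O(\log(n/\eta))$ bits, so $L\le n^{O(1)}\log(1/\eta)$. Thus (5) holds with $1/\eta$ in place of $2^\ell/\delta$, which gives the cost. ∎

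We can now finish the proof of Proposition 1. If $\varepsilon\le2^{-\ell}$, use Protocol 1 and note that $2^\ell/\delta\le2\Lambda$. Otherwise use Protocol 2 with $\eta=\min(\varepsilon,\delta)$, and note that $1/\eta\le1/(\varepsilon\delta)\le2\Lambda$. In either case,
$$\lambda_k\le\log^{(k)}\Lambda+O(n^2\log n).\tag{6}$$
The running time is polynomial in both cases, since $\log(1/\eta)\le\ell+\log(1/\delta)$ in the second.

## V. Increasing the number of channels

For three rounds, the additive term in Proposition 1 cannot be replaced by an absolute constant.

**Proposition 5.** *If $t=n-1$, a weakly $(\gamma,\delta)$-secure three-round protocol has public cost*
$$b\ge(1-\gamma-\delta)\,n\log n-n.$$

*Proof.* All laws below are conditional on Alice's first public message, and the final inequalities are averaged over that message. Let $\omega$ be her coins. Let $x_j$ be her first message on channel $j$, and let $\mu_j$ be its law.

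In a reference experiment, Bob receives independent messages $\tilde x_j\sim\mu_j$ and gives a public reply $P$ with law $Q$. By independence, $\sum_jI(P;\tilde x_j)\le H(P)\le b$. Put $Q_j(p)=\Pr[P=p\mid\tilde x_j=x_j]$.

The adversary leaves a uniformly random channel $S$ honest. In round 1, it replaces every other $x_j$ by an independent sample from $\mu_j$. Given $\omega$ and $S=i$, Bob's public reply then has law $Q_i$. Consequently,
$$I(S;\omega,P)\le\frac1n\sum_i\mathbb E\,D_{\mathrm{KL}}(Q_i\|Q)\le\frac bn,\tag{7}$$
and the posterior law of $S$ given $(\omega,p)$ is $\pi_i=Q_i(p)/\sum_jQ_j(p)$.

After seeing $p$, the adversary chooses a channel $S'=j\ne S$ with probability proportional to $Q_j(p)$. It can compute these weights, and it gives up if they all vanish. It samples the coins and inputs of a second Bob from the reference experiment, conditioned on $\tilde x_j=x_j$ and $P=p$. For rounds 2 and 3, it connects this Bob to Alice on channel $j$ and gives him her public message. All other corrupted traffic is blocked, so in round 3 each Bob hears only his own main channel. The adversary's guess is the second Bob's key.

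Fix $(\omega,p)$. The cases $(S,S')=(i,j)$ and $(S,S')=(j,i)$ each have probability at least $\pi_i\pi_j$. They give the same joint law for Alice, the Bob on channel $i$, and the Bob on channel $j$. Let $w_{ij}$ be the probability under this law that the Bob on channel $i$ outputs $K_A$. He is real in the first case and simulated in the second, so
$$\delta\ge\mathbb E\sum_{i\ne j}\pi_i\pi_j(1-w_{ij}),\qquad\gamma\ge\mathbb E\sum_{i\ne j}\pi_i\pi_jw_{ij}.$$
Adding gives $\mathbb E\sum_i\pi_i^2\ge1-\gamma-\delta$. The left side is the probability that a sample from $\pi$ equals $S$. Fano's inequality now gives $I(S;\omega,P)\ge(1-\gamma-\delta)\log n-1$, and (7) completes the proof. ∎

The familiar hash-and-compare protocol [4], [6], instantiated with (3) and $\theta=\delta/n$, matches this order. Channel $j$ carries $s_j$ and a $w$-bit pad. Bob publishes a random index $p$ and the $n$ padded hashes, and Alice publishes the set of channels whose hashes are correct. The honest channel is always kept, its pad hides its share, and an altered share survives with probability at most $\delta/n$. The public cost is $n\log n+\log\ell+O(n\log(1/\delta))$.

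Together with Propositions 2 and 5, this shows that for $t=n-1$, $\varepsilon=0$ and fixed $0<\delta\le1/4$,
$$b_3=\Theta(n\log n+\log\ell)\qquad\text{as }n+\ell\to\infty.$$
With five or more rounds, the dependence on $n$ can be reduced exponentially by giving up one of the logarithms applied to $\Lambda$.

**Proposition 6.** *Under the assumptions of Proposition 1, if $r\ge5$ then $b_r\le\log^{(r-2)}\Lambda+O(\log n)$.*

*Proof.* Follow the protocol of Section IV until $m_{r-3}$ has been sent on the main channels. Replace the last three rounds as follows, using (3) with $\theta=1/(2n^2)$.

- In round $r-2$, the speaker publishes a separating index for the versions $m^{(j)}$ of $m_{r-3}$, and sends the $n^2$-bit list $(D_{r-3}(m^{(j)}))_j$ on all main channels.
- In round $r-1$, the speaker publishes the hash of $m_{r-3}$ and a separating index for the versions of the list.
- In round $r$, the speaker publishes the hash of the list and the least $j$ with $m^{(j)}=m_{r-3}$.

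Each published hash identifies the genuine version with certainty. Both participants can therefore take $\mathcal T$ to be the $j$-th entry of the list, which is the same set as before. The rule $D_2$, or $D_2'$, is still applied only to the received versions of $m_2$, so the security proofs are unchanged. The public cost is $\log\lambda_{r-3}+O(\log n)$, and (6) gives the claim. ∎

## VI. Conclusion and open problems

For a fixed number of channels without an honest majority, we determined the public cost of $r$-round PRA up to an additive constant, for every $r\ge3$ and all leakage and failure parameters up to $1/4$. The key length, leakage and failure probability enter only through $\delta(\varepsilon+2^{-\ell})$. This answers the leakage question of [1] when the public channel has a fixed budget: a small leakage can reduce the number of rounds from about $\log^*\ell$ to three.

The main remaining question concerns four rounds and many channels. For $t=n-1$, perfect privacy and fixed $\ell$ and $\delta$, three rounds cost $\Theta(n\log n)$ public bits and five cost $O(\log n)$. We do not know whether four rounds can achieve $o(n)$.

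We also do not know the optimal additive term in Proposition 1 when $n$ grows and $\delta$ is very small.

Finally, Protocol 1 sends $n^{O(1)}(\ell+\log(1/\delta))$ bits on each main channel in round 1, so it does not attain the optimal transmission rate of [5]. It is open whether that rate can be combined with perfect privacy and the public cost of Proposition 1.
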